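# Max-sum Diffusion Can Take Exponential Time on Supermodular Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Every fixed point of max-sum diffusion is globally optimal if the interactions are supermodular. We show that approaching one can take exponentially long. We construct supermodular problems of size $O(n)$, and a fixed order of updates, for which $2^n$ sweeps in exact arithmetic remove only an $O(1/n)$ fraction of the gap between the upper bound and the optimum. The problems can be pairwise with at most three states per variable, or have two states and bounded arity. Their weights can be $O(n)$-bit integers. We also prove that diffusion between interactions and single variables halves the gap of any supermodular problem of size $N$ within $2^{O(N)}$ sweeps. The worst-case halving time, over problems and update orders, is therefore $2^{\Theta(N)}$.

## 1. Introduction

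Max-sum diffusion decreases an LP upper bound on MAP-MRF by averaging max-marginals. It is due to Kovalevsky and Koval and is surveyed in [12]. Werner [13] extended it to interactions of any arity and proved that its fixed points are optimal for supermodular problems. For related exactness results see [10, 5, 2].

That theorem gives no running time, and a polynomial one looks plausible. In general, the relaxation is as hard as linear programming [8], but pairwise supermodular problems reduce to minimum cut [9]. Moreover, alternating projections, another dual block-coordinate method, converge on sums of submodular functions at a rate of the form $1-1/\mathrm{poly}$ [7]. Our results are as follows.

**Exponential lower bound (§3–5).** For a suitable fixed order of updates, diffusion needs exponentially many sweeps to halve the gap. This happens on pairwise three-state supermodular problems with only two feasible labellings. It also happens with two states and arity at most 48.

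Voráček and Werner [11] proved that diffusion converges and meets a stopping tolerance $\varepsilon$ in $O(1/\varepsilon)$ iterations, with a constant exponential in the problem size. We know of no earlier superpolynomial lower bound for supermodular problems. In our examples the finite weights lie in $[-1,1]$, yet each of the first $2^n$ sweeps makes an update of constant size.

The construction is an electrical circuit. It borrows the principles of the charge pump [3] and of counter-current exchange. Exponentially slow averaging is also known for consensus on time-varying graphs [1], by a different mechanism.

**Matching upper bound (§6).** The gap of a supermodular problem is halved within a singly exponential number of sweeps, independently of the weights and the order. We obtain this by combining the sorted potential of [11] with an approximate version of the optimality proof in [13].

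Below, $[\![\omega]\!]$ is the truth value of $\omega$. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2. Problem formulation

Each variable $v\in V$ has a finite, totally ordered domain. A hypergraph $E\subseteq 2^V$ contains all singletons, and each $A\in E$ carries a table $\theta_A$ with values in $\mathbb R\cup\{-\infty\}$. The task is to maximise $\sum_{A\in E}\theta_A(x_A)$. The problem is *supermodular* if all its tables satisfy

$$\theta_A(x\wedge y)+\theta_A(x\vee y)\ge\theta_A(x)+\theta_A(y).$$

A joint state or labelling is *feasible* if its weight is finite. So that diffusion is defined, we assume that every state of every $v\in A$ occurs in a feasible joint state of $\theta_A$. The *size* $N$ of the problem is the larger of $\sum_A|A|$ and the number of finite weights.

A *step* on a pair $(A,v)$, where $v\in A$ and $|A|\ge2$, does the following for each state $x_v$. It computes

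$$\varphi=\tfrac12\Big[\theta_v(x_v)-\max_{x_{A\setminus\{v\}}}\theta_A(x_A)\Big],$$

subtracts $\varphi$ from $\theta_v(x_v)$, and adds $\varphi$ to all entries of $\theta_A$ that agree with $x_v$. A *sweep* makes one step on every pair. This is Algorithm 1 of [13], with interactions coupled to single variables and the states of each pair processed consecutively.

Steps preserve the objective and do not increase the upper bound $\sum_A\max\theta_A$ [13, Theorem 1]. Define the *slack* $s_A(x_A)=\max\theta_A-\theta_A(x_A)$. The bound exceeds the optimum by the *gap*

$$\gamma=\min_{x_V}\sum_{A\in E}s_A(x_A).\tag{1}$$

We write $\gamma_t$ for the gap after $t$ sweeps. The lower bound holds in each of two classes:

- **(a)** arity at most 2, and at most three states per variable;
- **(b)** arity at most 48, and two states per variable.

**Theorem 1.** *There are constants $c,C>0$ with the following property. For all large $n$, each of the classes (a) and (b) contains a supermodular problem of size at most $Cn$, whose finite weights are rationals in $[-1,1]$, such that sweeps in a suitable fixed order give*

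$$\gamma_t\ge cn\quad\text{and}\quad\gamma_0-\gamma_t\le C\qquad(0\le t\le2^n).$$

*Each of the first $2^n$ sweeps contains an update with $|\varphi|\ge c$.*

These problems use weights $-\infty$, which we remove in §5.5.

## 3. Diffusion as a flow of charge

### 3.1. Networks

A *network* consists of *beads* and *stacks*. A stack is either one *plain cell* or a *double stack*, made of a *lower* and an *upper cell*. Beads and cells are called *nodes*, and each node holds a real *charge*. In a double stack we denote the lower charge by $p$ and the upper charge by $q$.

The *level* of a node is its charge, with one exception: an upper cell has level $p+q$. Thus charging a lower cell also lifts the cell above it.

Networks come in two variants, matching the two classes. Put $R=3$ in variant (a) and $R=1$ in variant (b).

A *strand* is a directed path from a cell, through $R$ beads of its own, to a cell of another stack. Its $R+1$ edges are *links*, and its two end links are *ports* of the respective cells. A *bus of width $w$* consists of $w(R+1)$ numbered parallel strands. Each cell has at most one incoming and one outgoing bus. The buses therefore join the cells into paths and cycles, called *wires*.

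A step on a link moves charge between its two ends until their levels are equal.

In variant (a), each port of a double stack also has a real-valued *memory*, which *watches* the charge of the other cell of that stack. Right after the step on the port, an amount $g$ moves from the memory to the watched charge, making the two equal. If the watched charge is $p$, then $g$ is also subtracted from $q$, so the upper level is unchanged. Variant (b) has no memories.

The *state* is the vector of all charges and memories. It is *safe* if all memories and all charges of double stacks are non-negative. A sweep through the links in a fixed order is a linear map on states, denoted by $M$.

### 3.2. Networks as supermodular problems

**Lemma 1.** *A network in a given state is represented by a supermodular problem whose pairs $(A,v)$ correspond to the links. In a safe state, a diffusion step acts exactly as the corresponding network step.*

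*Proof.* Each bead and each stack becomes one table. Its feasible joint states form a chain of two or three elements, so the table is supermodular whatever their weights are. List these weights along the chain. Weights $w_0,w_1$ represent the charge $w_0-w_1$. Weights $w_0,w_1,w_2$ represent the pair $(p,q)=(w_0-w_1,\;w_1-w_2)$.

*Variant (b).* A bead is a two-state variable. A stack is an interaction on the adjacent beads. It forces all beads adjacent to one cell to share a state, called the *bit* of the cell, and it forces the upper bit to be at most the lower bit.

At a lower port, the max-marginals are $w_0$ and $\max(w_1,w_2)$. They differ by $p$ if $q\ge0$. At an upper port, they are $\max(w_0,w_1)$ and $w_2$. They differ by $p+q$ if $p\ge0$. Diffusion averages this difference with the charge of the bead. It changes only $p$ at a lower port and only $q$ at an upper port, as required. Plain cells need no sign condition.

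*Variant (a).* A stack is a variable $x$, with states $0,1$ if plain and $0,1,2$ if double. The bit of a plain, lower or upper cell is $x$, $[\![x\ge1]\!]$ or $[\![x=2]\!]$, respectively. The three beads of a strand are a pairwise interaction, a two-state variable $y$, and another pairwise interaction. Each of the two interactions forces $y$ to equal the bit of the adjacent cell.

An interaction next to a double stack has one feasible joint state for each value of $x$, so it represents a pair $(p',q')$. At a lower port, let its bead charge be $p'$ and the memory be $q'$. At an upper port, let its bead charge be $p'+q'$ and the memory be $p'$.

The diffusion step with $x$ averages $p$ with $p'$ and $q$ with $q'$. This is the link step followed by the memory step. For the step with $y$, the calculation of variant (b) applies whenever the memory is non-negative, and the memory does not change. All remaining steps average two tables with two finite entries each. ∎

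In both variants, a labelling is feasible exactly when the bits are constant along each wire and no upper bit exceeds the bit beneath it.

## 4. Circuit laws

Give each double stack a type, $+$ or $-$. We call an order of the links *admissible* if, among the ports of any one stack, the buses come one after another as follows:

| stack | order of buses |
|---|---|
| plain | incoming, outgoing |
| type $+$ | upper incoming, lower incoming, upper outgoing, lower outgoing |
| type $-$ | lower incoming, upper incoming, lower outgoing, upper outgoing |

Within an outgoing bus the ports must come by increasing strand number, and within an incoming bus by *decreasing* strand number. A link is a port of at most one stack, so admissible orders exist. We fix any one of them.

A *plan* is an initial state together with a prescribed amount for each link and each memory. The amounts are moved in the fixed order, whether or not they equalise anything. Plans form a vector space. The *net change* of a plan is its final state minus its initial state.

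The *defect* of a link is the level of its tail minus the level of its head, just after its move. The defect of a memory is its value minus the watched charge, just after its move. A plan with all defects zero is a true sweep. The defect of a strand is the sum of the defects of its links.

**Completion.** Suppose all strand defects of a plan vanish. Changing the initial charge of a bead shifts defect between its two links, and changing the initial value of a memory affects only its own defect. We can therefore turn the plan into a true sweep, without altering its net change or the charge of any cell at any time.

From now on, one wire is a path from a plain cell $Y$ to a plain cell $Z$, called the *main line*. All other wires are cycles, called *rings*. We write $\mathbf 1_Y,\mathbf 1_Z$ for unit charges at the two ends.

Assign a *current* to each wire, with $i_*$ on the main line. For an upper cell $C$ let $e_C=\pm i$, where the sign is the type of its stack and $i$ is the current of the wire through the cell beneath it. For other cells let $e_C=0$.

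**Lemma 2.** *Let a number $d_k$ be given for each strand $k$. Suppose that numbers $\mathrm{in}(C),\mathrm{out}(C)$ satisfy*

$$\mathrm{out}(C)=\mathrm{in}(C)+e_C,\qquad \mathrm{out}(C)-\mathrm{in}(C')=i/w-\bar d\tag{2}$$

*for every cell $C$ and every bus $C\to C'$. Here $i$ and $w$ are the current and width of the bus, and $\bar d$ is the mean of its $d_k$. Then there is a plan with strand defects $-d_k$, no memory moves, and net change $i_*(\mathbf 1_Z-\mathbf 1_Y)$.*

*Proof.* Along every link of strand $k$ of a bus $C\to C'$, move

$$f_k=\frac{\mathrm{out}(C)-\mathrm{in}(C')+d_k}{R+1}.\tag{3}$$

By (2), these amounts sum to $i$ over the bus. This gives the stated net change.

Start each plain or lower cell at level $\mathrm{in}(C)$, except that $Y$ starts at $\mathrm{out}(Y)+i_*$. Start an upper cell at level $\mathrm{in}(C)$ for type $+$, and at level $\mathrm{out}(C)$ for type $-$. By the order of the buses, every cell then has level $\mathrm{in}(C)$ just before its incoming bus and level $\mathrm{out}(C)$ just after its outgoing bus.

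Now consider strand $k$. Just after the moves at its two ports, the levels of $C$ and $C'$ are, respectively,

$$\mathrm{out}(C)+\sum_{l>k}f_l\qquad\text{and}\qquad\mathrm{in}(C')+\sum_{l\ge k}f_l .$$

The level of a bead after its inflow exceeds its level after its outflow by $f_k$, whichever comes first. So the strand defect is $\mathrm{out}(C)-\mathrm{in}(C')-(R+1)f_k=-d_k$. ∎

Thus a bus is a resistor of resistance $1/w$. An upper cell is a voltage source controlled by the current beneath it.

## 5. A network that discharges slowly

### 5.1. Layout

The main line has buses of width 1 and runs through

$$Y=Y_n\to\dots\to Y_1\to P_n\to\dots\to P_1\to B_5\to\dots\to B_1\to Z.$$

There are rings numbered $-1,0,\dots,n$, all with buses of width 6:

$$\begin{aligned}
&U_j\to G_j\to W_j\to H_j\to S_j\to D_j\to U_j &&(j=-1,0),\\
&U_j\to F_j\to D_j\to U_j&&(1\le j\le n).
\end{aligned}$$

Table 1 lists the double stacks. All other cells are plain.

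| lower, upper | type | $p$ | $q$ |
|---|---|---|---|
| $B_1,\ G_{-1}$ | $+$ | 3 | 19 |
| $B_2,\ H_{-1}$ | $-$ | 9 | 13 |
| $B_3,\ G_0$ | $+$ | 15 | 7 |
| $B_4,\ H_0$ | $-$ | 21 | 5 |
| $S_{-1},\ W_{-1}$ | $+$ | 22 | 6 |
| $S_0,\ W_0$ | $+$ | 25 | 2 |
| $D_{-1},\ U_0$ | $+$ | 22 | 1 |
| $D_j,\ U_{j+1}\quad(0\le j<n)$ | $+$ | $21+3\cdot2^j$ | $2^j$ |
| $F_j,\ P_j\quad(1\le j\le n)$ | $-$ | $21+4\cdot2^j$ | $6j-6+2\cdot2^j$ |

*Table 1. The double stacks, with their initial charges in the state $\sigma$ of §5.2.*

The cells $Y_k$ and their outgoing buses form the *reservoir*. Everything else has a *stage*:

- Ring $j$ has stage $\max(j,0)$.
- Cell $P_j$ and its outgoing bus have stage $j$.
- The main line from $B_5$ to $Z$ has stage 0.
- A memory has the stage of the cell it watches.

Informally, ring 0 drives itself, and rings $1,\dots,n$ repeatedly double its current. These currents run the pumps $P_j$, which hold back the reservoir and let only a trickle reach $Z$. The trickle lifts $W_0$ above $S_0$, which keeps ring 0 safe. Ring $-1$ will let the current of ring 0 decline at a tiny constant rate.

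On the main line, (2) can always be solved starting from any $\mathrm{in}(Z)$. On a ring it is solvable, up to an additive constant, exactly when $\sum e_C=\sum(i/w-\bar d)$. Let $i_j$ be the current of ring $j$, and let $\Delta_j$ be the sum of $\bar d$ over its buses. The contributions of $G_j$ and $H_j$ cancel, so the conditions are

$$\Delta_{-1}=0,\qquad i_{-1}=-\Delta_0,\qquad i_j=2i_{j-1}+2\Delta_j\quad(1\le j\le n).\tag{4}$$

Note that $i_*$ and $i_0$ are free.

### 5.2. A steady state with an external supply

Take all $d_k=0$, and set $i_*=6$, $i_{-1}=0$ and $i_j=6\cdot2^j$ for $j\ge0$. The values below solve (2). A pair means $(\mathrm{in},\mathrm{out})$, and a single number means that the two coincide.

- **Main line.** $Z$: $-3$; $B_k$: $6k-3$; $P_j$: $(15+6j+12\cdot2^j,\ 15+6j+6\cdot2^j)$; $Y_k$: $\mathrm{in}(P_n)+6k$.
- **Ring $-1$**, from $U_{-1}$ on: $22,\ (22,28),\ 28,\ (28,22),\ 22,\ 22$.
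- **Ring 0**, from $U_0$ on: $23,\ (22,28),\ (27,33),\ (32,26),\ 25,\ 24$.
- **Ring $j\ge1$**, from $U_j$ on: $(21+2\cdot2^j,\ 21+5\cdot2^j),\ \ 21+4\cdot2^j,\ \ 21+3\cdot2^j$.

Lemma 2 and completion give a state $\sigma$, with charge $-3$ at $Z$, such that

$$M\sigma=\sigma+6(\mathbf 1_Z-\mathbf 1_Y).\tag{5}$$

Its double stacks start with the charges in Table 1. All moved amounts are non-negative, and each cell of a double stack is filled before it is emptied. So these charges never fall below their initial values. Each memory equals a value taken by the charge it watches. Hence:

(S) Throughout the sweep from $\sigma$, every memory and every double-stack charge of stage $j$ is at least $2^{j-1}$.

### 5.3. Replacing the supply

To persist, $\sigma$ needs 6 units of charge at $Y$ per sweep. We now obtain them by slowly winding down the pumps.

**Lemma 3.** *For large $n$, there are states $\alpha,\beta$ with zero charge at $Z$, and a positive number $Q=\Theta(n2^n)$, such that*

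$$M\alpha=\alpha,\qquad M\beta=\beta-\alpha+Q\,\mathbf 1_Y.\tag{6}$$

*During the sweep from $\alpha$, all charges, memories and moved amounts are $O(2^j)$ at stage $j$ and $O(2^n)$ in the reservoir. For $\beta$, the respective bounds are $O(n2^j)$ and $O(n^22^n)$. All these numbers and $Q$ are rational, with a common denominator $2^{O(n)}$.*

*Proof.* **The state $\alpha$.** Apply Lemma 2 and completion with all $d_k=0$, with $i_*=i_{-1}=0$, and with $i_j=6\cdot2^j$ for $j\ge0$. Put $\mathrm{in}(Z)=\mathrm{in}(U_{-1})=0$, and leave the constants $\kappa_j=\mathrm{in}(U_j)$, $j\ge0$, to be chosen. Then $M\alpha=\alpha$. Throughout the sweep, the levels are

- zero on ring $-1$ and on the main line strictly below $P_1$;
- $\kappa_j+O(2^j)$ on ring $j\ge0$;
- $O(2^j)$ at stage $j$ of the main line;
- exactly $12(2^n-1)$ in the reservoir.

Imagine that every memory moves its whole value in $\alpha$. Define the *load* of a node as its charge in $\alpha$ plus the net amount it would receive from these moves. We choose $\kappa_0,\kappa_1,\dots$ in turn so that every ring has total load zero. On ring $-1$, all loads already vanish.

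The total load of ring 0 is an affine function of $\kappa_0$ alone. Each bead contributes slope 1, and no stack contributes a negative slope. Indeed, in the stack $(S_0,W_0)$ the moves of the memories watching $p$ cancel between the two cells, and $q$ does not depend on $\kappa_0$. So the total vanishes for some $\kappa_0=O(1)$.

For $j\ge1$, the total load of ring $j$ has the form

$$m\kappa_j-m'\kappa_{j-1}+O(2^j).$$

Let $r=6(R+1)$ be the number of strands in a ring bus. Counting beads gives $m\ge3rR$. Only the load of $U_j$ involves $\kappa_{j-1}$. It gives $m'=1$ in variant (b) and $m'=1+4r$ in variant (a). In both cases $m'\le m$. Making the total vanish thus gives $|\kappa_j|\le|\kappa_{j-1}|+O(2^j)$, and so $\kappa_j=O(2^j)$. This proves the bounds for $\alpha$.

Let $Q$ be the total load of the main line. The reservoir has $\Theta(n)$ nodes, each with load $12(2^n-1)$. The other nodes contribute $O(2^n)$ in total. Hence $Q$ is positive and $Q=\Theta(n2^n)$.

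**A first plan for $\beta$.** Start from the zero state, and let every memory move its value in $\alpha$. In each ring, send all loads to one node along a spanning tree, where they cancel. On the main line, send each load to $Y$ along a shortest path. The net change is $-\alpha+Q\mathbf 1_Y$.

Let $d_k$ be the strand defects of this plan. All its amounts, levels and defects are $O(2^j)$ at stage $j$ and $O(n2^n)$ in the reservoir. The charges on ring $-1$ and at $B_1,B_2$ stay zero throughout. Therefore $\Delta_{-1}=0$.

**Correcting the plan.** Solve (4) for these $d_k$, taking $i_*=i_0=0$. Since $\Delta_j=O(2^j)$, we get $i_{-1}=O(1)$ and $i_j=O(n2^j)$. Next solve (2) with $\mathrm{in}(Z)=0$ and all $\mathrm{in}(U_j)=0$. The resulting values, and the amounts (3), are $O(n2^j)$ at stage $j$ and $O(n^22^n)$ in the reservoir.

Lemma 2 gives a second plan with strand defects $-d_k$ and zero net change. Add it to the first plan and complete the sum. The initial state of the resulting sweep is the required $\beta$. Completion computes each new value from boundedly many neighbouring values, so it preserves the bounds.

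Finally, each stage and each reservoir bus requires only boundedly many divisions by bounded integers. This gives the common denominator. ∎

### 5.4. Proof of Theorem 1

Put $\varepsilon=6/Q$ and

$$\xi_t=\sigma+\varepsilon(\beta-t\alpha).$$

Every $\xi_t$ has charge $-3$ at $Z$. By (5) and (6),

$$M\xi_t=\xi_{t+1}+6\cdot\mathbf 1_Z.\tag{7}$$

Let $t\le2^n$. By linearity and Lemma 3, the sweep from $\xi_t$ differs from the sweep from $\sigma$, at stage $j$ and at every moment, by

$$\varepsilon\cdot O\big((n+t)2^j\big)=O(2^j/n).$$

In the reservoir the difference is $O(2^n/n)$. By (S), the whole sweep from $\xi_t$ is safe when $n$ is large.

**The problem.** Take two copies of the problem that represents $\xi_0$ by Lemma 1. In the second copy, reverse the order of every domain and rename its states accordingly. This preserves supermodularity. Now merge the two copies of $Z$. In variant (a), identify the two variables. In variant (b), replace the two equality interactions by one on all four beads. Give the merged table charge $-3$ as seen from the first copy. The second copy always sees the opposite charge there.

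A sweep processes the first copy and then the second, each in the fixed admissible order. By (7), the first copy advances from $\xi_t$ to $\xi_{t+1}$, except that $Z$ rises to $3$. The second copy now sees $-3$ at $Z$. It therefore advances in the same way, and returns $Z$ to its original charge. By induction and Lemma 1, this describes the first $2^n$ sweeps of diffusion exactly.

The size of the problem is $O(n)$. In variant (b), a stack meets at most four buses of at most 12 strands, so the arity is at most 48. Setting one finite entry of each table to zero makes all finite weights $O(2^n)$.

**The gap.** In a feasible labelling, the double stacks impose the following inequalities on the bits of the wires in one copy:

$$\text{main line}\le\text{ring }n\le\dots\le\text{ring }0\le\text{ring }{-1}\le\text{main line}.$$

So all the bits agree. Since the copies share $Z$, exactly two labellings are feasible: all states lowest, and all states highest.

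The highest labelling has slack at least $2^n$ in each of the tables $Y_1,\dots,Y_n$ of the first copy. The same holds for the lowest labelling in the second copy. By (1), $\gamma_t\ge n2^n$.

Each finite slack is an $O(1)$-Lipschitz function of the one or two numbers that its table represents. Hence

$$\gamma_0-\gamma_t=O(\|\xi_0-\xi_t\|_1)=O(t\varepsilon\|\alpha\|_1)=O(2^n).$$

In every sweep, each link of ring $n$ moves $(1+O(1/n))\,2^n/(R+1)$ units of charge. For a link at a two-state variable, this amount is the difference of two values of $\varphi$. So one of them has magnitude $\Omega(2^n)$.

Dividing all weights by a suitable constant multiple of $2^n$ finishes the proof. ∎

### 5.5. Finite weights

**Corollary 1.** *For all large $n$, each of the classes (a) and (b) contains a supermodular problem of size $O(n)$, all of whose weights are $O(n)$-bit integers, such that a suitable fixed order gives $\gamma_{2^n}\ge(1-O(1/n))\gamma_0>0$.*

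*Proof.* Take the problem of §5.4 before the final scaling. On its feasible joint states, each interaction is a sum of unary functions with values $O(2^n)$. Its feasible set is described by boundedly many implications $x_u\ge a\Rightarrow x_v\ge b$. Extend the sum to all joint states, and for each implication add the supermodular term

$$-5^n\,[\![x_u\ge a]\!]\,[\![x_v<b]\!].$$

Over $2^n$ sweeps, the updates change any difference within a table by $O(4^n)$. By induction, all max-marginals are therefore attained at formerly feasible joint states, and the run is unchanged. The optimum is unchanged too, because the unpenalised objective has range $O(n2^n)$. By Lemma 3, all weights have a common denominator $2^{O(n)}$, which we clear. ∎

## 6. Can diffusion be slower still?

Up to the constant in the exponent, it cannot.

**Theorem 2.** *On a supermodular problem of size $N$ as in §2, any $8N^22^N$ consecutive sweeps at least halve the gap. The order may change from sweep to sweep.*

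*Proof.* By supermodularity and non-negativity of slacks,

$$s_A(x\wedge y)\le s_A(x)+s_A(y).\tag{8}$$

In particular, the lowest labelling is feasible, so the initial gap $\Gamma$ is finite. Assume $\Gamma>0$.

**A potential.** Truncate the finite slacks by putting $\bar s=\min(s,\Gamma)$. Sort them as $\bar s_{(1)}\le\bar s_{(2)}\le\cdots$, and let

$$\Phi=\sum_k2^{-k}\bar s_{(k)}\in[0,\Gamma].$$

Sorting minimises this weighted sum over all orderings.

In terms of slacks, a step on $(A,v)$ has two parts. First, for each state of $v$, the unary slack and the group of matching slacks of $A$ move by equal and opposite amounts, until the unary slack equals the least slack of the group. Second, the common minimum $\mu\ge0$ of the two tables is subtracted from both. The gap falls by $2\mu$, so all the values $\mu$ sum to at most $\Gamma/2$.

Consider one move of the first part. Suppose the least affected number rises from $s$ to $s+h$, and put

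$$d=\min(s+h,\Gamma)-\min(s,\Gamma).$$

All affected numbers move by $h$ and stay at or above $s$. So no truncated number changes by more than $d$.

After the move, the least affected number is still least among the affected ones. Sort the new vector with this number ahead of the other affected numbers, say at rank $k$. Using the same ordering for the old vector can only overestimate the old $\Phi$. Hence $\Phi$ rises by at least

$$d\Big(2^{-k}-\sum_{k<l\le N}2^{-l}\Big)=2^{-N}d.$$

The second part changes each truncated number, and $\Phi$, by at most $\mu$. Over the whole run we thus have

$$\sum d+\sum\mu\le2^N\cdot\tfrac32\Gamma+\tfrac12\Gamma\le2^{N+1}\Gamma.$$

Put $\delta=\Gamma/(2N^2)$. Among $8N^22^N$ sweeps, some sweep contributes at most $\delta/2$ to this sum. Each pair is exactly consistent just after its own step. So at the end of that sweep,

$$\Big|\bar s_v(x_v)-\min_{x_{A\setminus\{v\}}}\bar s_A(x_A)\Big|\le\delta\qquad\text{for all }A,\ v\in A,\ x_v.\tag{9}$$

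**Rounding.** There are fewer than $N$ positive finite slacks. So for some $\tau\in\{0,\delta,\dots,(N-1)\delta\}$, no slack lies in $(\tau,\tau+\delta]$. Call a state or joint state *good* if its slack is at most $\tau$. Since $\tau+\delta<\Gamma$, (9) shows that a state of $v\in A$ is good exactly when it occurs in a good joint state of $A$.

Let $x_v$ be the lowest good state of $v$. For each $v\in A$, choose a good joint state $y^v$ of $A$ containing $x_v$. All its components are good, so $y^v\ge x_A$, and hence $x_A=\bigwedge_{v\in A}y^v$. By (8), $s_A(x_A)\le|A|\tau$. By (1), the gap is at most $N\tau\le\Gamma/2$. ∎

**Remarks.** Admissibility restricts only the relative order of the ports of each stack, and the two copies in §5.4 may use different admissible orders. The slow sweep can therefore proceed variable by variable in class (a), and interaction by interaction in class (b). The weights depend on the order chosen.

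The lower bound also covers max-marginal averaging in a fixed cyclic order of the variables (cf. [4, 6]), where a step equalises the max-marginals of all interactions that share a variable. In variant (b), let each link be a variable and each bead an equality interaction. The network dynamics is the same.

Theorem 1 concerns exactly specified weights, and we do not claim that the slow run survives their perturbation or a random update order. After clearing denominators, however, all weight differences along the run are $O(n)$-bit integers, so following it requires no rounding. We leave open the speed of diffusion under random orders, and on problems that are both pairwise and two-state.
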